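# The Cost of Fair Payments in Private Mean Estimation: From Central to Local Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang, Pedarsani and Ramchandran propose that users choose their own privacy levels and receive a fraction of their Shapley values. We determine what this costs the platform in their differentially private mean estimation problem, with the optimal linear-Laplace estimator, unrestricted privacy levels and linear privacy sensitivities $c_1\le\dots\le c_N$. Risk of order $1/k$ costs an unconstrained platform order $c_k\sqrt k$ under central privacy and $kc_k$ under local privacy. With a constant fraction paid out, it costs a fair platform order
$$c_k\sqrt k+\sum_{i\le k}(c_k-c_i).$$
The lower bound holds at every pure or mixed equilibrium, and a pure equilibrium attains it. Fairness can therefore remove the whole advantage of central over local privacy. If the optimal sum of risk and payments is $L$, the fair one is $O(L^{3/4})$, and this is tight. The separation persists, up to a logarithmic factor, for Bayes-optimal private estimators. It disappears if the platform offers only one suitably small positive privacy level.

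## 1 Introduction

A platform that buys data under differential privacy (DP) has much to gain from being trusted. Suppose it wants to estimate a mean with squared error of order $1/k$, using $k$ users. It has two standard options:

i) Each user adds noise locally. This needs privacy parameters of order $1$.

ii) The platform holds the data and adds noise once. Parameters of order $1/\sqrt k$ then suffice.

When privacy costs are linear, option (ii) is cheaper by a factor of order $\sqrt k$. Does a platform keep this saving when it must pay fairly?

We study this question in the framework of Kang, Pedarsani and Ramchandran (2024), henceforth KPR. The answer depends on how far apart the users' sensitivities are. Equal sensitivities preserve the saving. Lowering the sensitivities of a vanishing fraction of the users can then destroy it.

The intuition is as follows. The Shapley value averages a user's contribution over coalitions of all sizes, and most utility is created in small ones. There, noise is still a large part of the error, so a privacy parameter of order $1$ is useful. A fair platform therefore keeps paying for privacy loss far beyond the level $1/\sqrt k$ that it needs. To attract the $k$th user it must offer a unit price near $c_k$. Each less sensitive user $i$ responds by selling more, and collects an extra payment of order $c_k-c_i$.

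### 1.1 Related Work

**Economics.** Bassily et al. (2026) study users who choose local DP levels in a coalition without payments. Their users choose too much privacy, and a centrally fixed level restores efficiency up to constants. Our distortion runs in the opposite direction and is caused by the payments, although the remedy is similar. Anagnostides et al. (2026) show that Shapley-proportional budget shares achieve a constant fraction of the optimal value in large markets with binary participation and monotone submodular values. Such a guarantee does not determine the rate at which risk vanishes.

**Privacy.** Optimal linear estimators under heterogeneous DP clip the weights of the least private users (Fallah et al., 2024; Cummings et al., 2023; Chaudhuri et al., 2025). Lemma 1 below is a Bayesian form of this known saturation effect. Cyffers and Ziani (2026) bound the statistical gain from using several privacy levels instead of one.

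**Optimal Data Acquisition.** Linear privacy costs, and the purchase of one level from the cheapest users, go back to Ghosh and Roth (2011). Fallah et al. (2024) minimize error plus payments when sensitivities are private, and show that the central model is weakly better than the local one. We use their objective with known sensitivities. Neither work imposes Shapley fairness.

**Fairness.** KPR is the closest work. It characterizes the optimal fair mechanism for two privacy levels and a common sensitivity, treats unequal sensitivities in small examples, and leaves large diverse populations open. Sim et al. (2023) also combine Shapley rewards with DP, and Fan et al. (2025) show that Shapley payments do not elicit costs truthfully. Kwon and Zou (2022) discuss the importance of small coalitions in data valuation. We know of no earlier rates for fair acquisition with freely chosen DP levels.

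We use the integral formula of Owen (1972) and the potential of Hart and Mas-Colell (1989). That Shapley payments give a potential game is also known (Monderer and Shapley, 1996; Ui, 2000).

### 1.2 Main Contributions

All results concern the mean estimation problem of Section 2, with linear sensitivities.

- Theorems 1 and 2 give matching bounds on the fair payment needed for a given accuracy. They cover every sensitivity profile, for the linear-Laplace estimator and unrestricted privacy levels.
- Theorem 3 determines the platform's optimal loss in this setting. For $c_i=i/N$, fairness changes it from $N^{-2/5}$ to the local rate $N^{-1/3}$. The largest possible ratio has order $N^{1/4}$.
- Theorem 4 extends the separation to Bayes-optimal estimators, with a logarithmic loss.
- Theorem 5 treats KPR's other fairness notion, which counts the platform as a coalition member. Under it, no estimator or privacy menu beats the local rate.
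- Proposition 6 shows that a restricted menu, or a non-monotone payout fraction, avoids Theorem 1.

**Notation.** Write $\bar t=\min(t,1)$ and $t_+=\max(t,0)$. The vector $\mathbf x_S$ agrees with $\mathbf x$ on $S$ and is zero elsewhere, and $\mathbf x_{-i}$ omits user $i$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

## 2 Problem Setting

### 2.1 Privacy Levels and Utility Functions

We take the estimation example of KPR (Section 3) with $N$ users. The mean $\mu$ is uniform on $[-\frac12,\frac12]$. Given $\mu$, the data $X_i\in\{-\frac12,\frac12\}$ are independent with mean $\mu$. An estimator is $\boldsymbol\epsilon$-DP if changing $X_i$ changes the probability of each event by a factor of at most $e^{\epsilon_i}$. To simplify formulas, we call $x_i=\epsilon_i/\sqrt{12}$ the *level* of user $i$. She *participates* if $x_i>0$.

A linear-Laplace estimator is $\sum_iw_iX_i$ plus Laplace noise of scale $b$, with $|w_i|\le b\epsilon_i$. Let $R(\mathbf x)$ be $12$ times the least Bayes squared error in this class, so that $R(\mathbf 0)=1$. The utility is $U=1-R$. KPR's normalization multiplies $U$ by $1+2/N$, which amounts to rescaling the sensitivities.

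### 2.2 The Data Acquisition Problem

User $i$ chooses any $x_i\ge0$ and bears cost $c_ix_i$, where $0<c_1\le\dots\le c_N$. Fairness among users (KPR, Theorem 2) prescribes the payment $\alpha\phi_i(\mathbf x)$, where
$$\phi_i(\mathbf x)=\frac1N\sum_{S\subseteq[N]\setminus\{i\}}\binom{N-1}{|S|}^{-1}\big(U(\mathbf x_{S\cup\{i\}})-U(\mathbf x_S)\big).$$
These values are nonnegative and sum to $U(\mathbf x)$. As in KPR's design problems, $\alpha\in[0,1]$ is a constant unless stated otherwise. Users play a Nash equilibrium (NE), possibly mixed, of the game with payoffs $\alpha\phi_i-c_ix_i$.

Maximizing utility minus payments is the same as minimizing the *loss*, which is risk plus payments. We compare
$$L_{\rm fair}=\inf_{\alpha,\ \rm NE}\mathbb E[R+\alpha U],\qquad L_{\rm cen}=\inf_{\mathbf x}\Big\{R(\mathbf x)+\sum_ic_ix_i\Big\}.$$
The second is the loss of a platform that only has to cover each user's cost. Define $L_{\rm loc}$ in the same way as $L_{\rm cen}$, for a platform that linearly combines reports carrying independent Laplace noise of scales $1/\epsilon_i$.

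### 2.3 Model Limitations

**Sensitivities.** They are known and linear. As in KPR, a user's cost depends on the guarantee she selects, even if the estimator protects her more.

**Measure of performance.** We compare losses, and payments at a given accuracy. In our examples all losses tend to zero, so the ratio of net utilities tends to one.

**Constants.** We do not optimize them. The constant in Theorem 2(b) comes from a limiting argument and is not explicit.

## 3 The Fair Price of Accuracy

Define the *dispersion* of the $k$ least sensitive users by
$$D_k=\sum_{i\le k}(c_k-c_i).$$

**Theorem 1.** *Let $k\in[N]$. If a pure or mixed NE has $\mathbb ER\le1/(4k)$, then*
$$\alpha\ge\frac{c_k\sqrt k+D_k}{257}.$$
*If the payout fraction is instead a nondecreasing function of $U$, the same bound holds for its value at any pure NE with $R\le1/(4k)$.*

The expected total payment at such an equilibrium is at least $3\alpha/4$. The bound is tight for every sensitivity profile, up to constant factors in risk and payment.

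**Theorem 2.** *Pure equilibria exist for every $\alpha\in[0,1]$. There is a universal $K$ such that, for every $k\in[N]$:*

*(a) If $\alpha=kc_k\le1$, every NE has $\mathbb ER\le72/k$.*

*(b) If $K(c_k\sqrt k+D_k)\le1$, some $\alpha\le K(c_k\sqrt k+D_k)$ admits a pure NE with $R\le72/k$.*

Optimizing over accuracy gives the value of the platform's problem.

**Theorem 3.** *For every $N$ and every sensitivity profile,*
$$\begin{aligned}
L_{\rm cen}&\asymp\min\Big\{1,\ \min_{k\in[N]}\big(1/k+c_k\sqrt k\big)\Big\},\\
L_{\rm fair}&\asymp\min\Big\{1,\ \min_{k\in[N]}\big(1/k+c_k\sqrt k+D_k\big)\Big\},\\
L_{\rm loc}&\asymp\min\Big\{1,\ \min_{k\in[N]}\big(1/k+kc_k\big)\Big\}.
\end{aligned}$$
*Consequently $L_{\rm cen}\le L_{\rm fair}\lesssim L_{\rm loc}\lesssim L_{\rm cen}^{3/4}\lesssim N^{1/4}L_{\rm cen}$.*

Theorems 1–3 are proved in Appendices A.3–A.5.

**Example: Four Populations.** Put $\gamma=N^{-3/2}$. Substitution in Theorem 3 gives the following orders.

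| Sensitivities | $L_{\rm cen}$ | $L_{\rm fair}$ | $L_{\rm loc}$ |
|---|---|---|---|
| $c_i=i/N$ | $N^{-2/5}$ | $N^{-1/3}$ | $N^{-1/3}$ |
| $c_i=\gamma$ | $N^{-1}$ | $N^{-1}$ | $N^{-3/4}$ |
| $c_i=\gamma(1+i/N)$ | $N^{-1}$ | $N^{-5/6}$ | $N^{-3/4}$ |
| $c_i=\gamma/2$ for $i\le N^{3/4}$, otherwise $\gamma$ | $N^{-1}$ | $N^{-3/4}$ | $N^{-3/4}$ |

The last row shows that the exponent $3/4$ and the ratio $N^{1/4}$ are tight. It differs from the second row only in that a few users mind sharing *less*. This change multiplies the fair platform's optimal loss by order $N^{1/4}$. A common sensitivity, as assumed in KPR's Theorem 3, makes the dispersion term vanish.

## 4 Changing the Estimator, the Axioms or the Menu

### 4.1 Bayes-Optimal Estimators

Let $R^*(\mathbf x)\le R(\mathbf x)$ be $12$ times the least Bayes risk among all DP estimators at levels $\mathbf x$.

**Theorem 4.** *There is a universal $K'$ with the following property. Use the utility $1-R^*$ and a constant $\alpha$, and let $k\in[N]$. If an NE has $\mathbb ER^*\le1/(4k)$, then*
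$$\alpha\ge\sum_i\Big(\frac{c_k}{K'\log(2N)}-c_i\Big)_+.$$

For an equilibrium with loss $L\le1/4$, apply this with $k=\lfloor1/(4L)\rfloor$ and use $\alpha\le L$. For large $N$ we obtain two separations.

- If $c_i=i/N$, then $L\gtrsim(N\log^2N)^{-1/3}$. The unconstrained loss is $O(N^{-2/5})$.
- If $c_i=N^{-2}$ for $i\le N^{3/4}$ and $c_i=N^{-3/2}$ otherwise, then $L\gtrsim N^{-3/4}/\log N$. The unconstrained loss is $O(1/N)$.

### 4.2 Platform as a Coalition Member

KPR's Theorem 1 pays the Shapley values of an $(N+1)$-player game in which coalitions without the platform have utility zero. Under this rule even equal sensitivities do not help.

**Theorem 5.** *Fix any menu of levels containing $0$, and a DP estimator for each profile. Let $\widetilde R$ be its normalized risk, with $\widetilde R(\mathbf 0)=1$. If the utility $1-\widetilde R$ is divided by the $(N+1)$-player Shapley value, every NE has loss $\gtrsim L_{\rm loc}$.*

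### 4.3 Recovering the Central Rate

We return to the utility $U$ and fairness among users.

**Proposition 6.** *Let $k\in[N]$ and suppose $5c_k\sqrt k\le1$. Either of the following changes permits a pure NE with $R\le4/k$ and payout fraction $5c_k\sqrt k$:*

*(a) the menu is restricted to $\{0,1/\sqrt k\}$;*

*(b) the payout fraction may be a non-monotone function of $U$.*

Thus neither the unrestricted menu nor monotonicity can be dropped from Theorem 1. In (a) the platform refuses to buy further privacy loss. In (b) it withholds payment when the estimate is better than requested. The results of this section are proved in Appendix A.6.

## 5 Conclusion

In private mean estimation with linear sensitivities, the linear-Laplace estimator and a free choice of levels, Shapley fairness adds the dispersion $D_k$ to the price of accuracy. This term can span the whole distance between central and local privacy, and no choice of a constant $\alpha$ removes it. The privacy menu should therefore be designed together with the payments. We leave open whether the logarithm in Theorem 4 is needed, and whether Theorem 2(b) holds at every equilibrium.

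## A Missing Proofs

Throughout, $m(\mathbf x)=\sum_i\bar x_i$, and $n(\mathbf x)$ is the number of participants.

### A.1 Error Computation

**Lemma 1.** *Let $g(v)=1-(1-v)_+^2$. Then $R=2/(2+M)$, where*
$$M(\mathbf x)=\max_{z\ge0}\Big\{\sum_ig(zx_i)-z^2\Big\}=\min_{\theta\in[0,1]^N}\Big\{\Big(\sum_i\theta_ix_i\Big)^2+\sum_i(1-\theta_i)^2\Big\}.\tag{1}$$
*The maximizer $z=z(\mathbf x)$ is unique. The vector $\theta_i=(1-zx_i)_+$ is a minimizer, and $z=\sum_i\theta_ix_i$. Moreover,*
$$\max\Big\{z^2,\ m-1,\ \frac{(\sum_ix_i)^2}{1+\sum_ix_i^2}\Big\}\le M\le\min\{m^2,n\}.\tag{2}$$

*Proof.* We have $\mathbb E\mu^2=1/12$ and $\mathbb E(X_i-\mu)^2=1/6$. Put $z=\sqrt{12}\,b$, $W=\sum w_i$ and $Q=z^2+\sum w_i^2$. The normalized risk is $(1-W)^2+2Q$, on the cone $|w_i|\le zx_i$. Optimizing along each ray gives $R=2/(2+M)$ with $M=\max W^2/Q=\max(2W-Q)$. For fixed $z$, the best weights in the last expression are $w_i=\min(zx_i,1)$. This gives the first formula in (1).

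That objective is strictly concave, with first-order condition $z=\sum x_i(1-zx_i)_+$. The tangent inequality $g(v)\le2\theta v+(1-\theta)^2$, followed by maximization in $z$, bounds $M$ by the second expression for every $\theta$. Equality holds at the stated $\theta$, which also shows $M\ge z^2$.

For the other lower bounds, evaluate the maximum at $1$ using $g(v)\ge\bar v$, or use $g(v)\ge2v-v^2$. For the upper bounds, take $\theta_i=\mathbf 1\{x_i\le1\}$, or use $g\le1$. ∎

In particular $U$ is nondecreasing in each level. The same calculation in the local model has $Q=\sum w_i^2(1+x_i^{-2})$ and gives
$$R_{\rm loc}(\mathbf x)=\frac2{2+\sum_ix_i^2/(1+x_i^2)}\ge\frac1{1+m(\mathbf x)}.\tag{3}$$

Next fix a profile and add one user at level $t$. A subscript $t$ marks quantities of the enlarged profile. Put $H=R^2z$, so that $0\le H\le1$. By the envelope theorem,
$$\psi(t):=\frac{dU_t}{dt}=H_t(1-z_tt)_+.\tag{4}$$

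**Lemma 2.** *For $t\ge0$:*

*(a) $U_t-U_0\ge R_0^2t^2/6$ if $t\le1$;*

*(b) $|H_t-H_0|\le4\bar tR_0^2$ and $|\psi(t)-H_t|\le\bar tR_0^2(1+z_0)^2$;*

*(c) $\psi(t)\le H_0+tR_0^2\big(1-z_0\min(z_0,2)\big)$ if $t\le\frac12$, and $\psi(t)\le R_0^2/2$ if $t\ge\frac12$.*

*Proof.* Summing over the original users, the function $z-\sum x_i(1-zx_i)_+$ has slope at least $1$. It vanishes at $z_0$ and equals $t(1-z_tt)_+$ at $z_t$. Hence $0\le z_t-z_0\le t$, and $z_t>z_0$ forces $z_t<1/t$. So
$$z_0\le z_t\le z_0+\bar t.$$
Let $\delta=M_t-M_0$. The minimum in (1) shows that $M$ is superadditive over disjoint sets of users. The maximum shows that $\delta\le g(z_tt)$. Therefore
$$\frac{t^2}{1+t^2}\le\delta\le\min(1,2z_tt).$$

(a) Use $R_0-R_t=R_0R_t\delta/2$ and $R_t\ge2R_0/3$.

(b) First, $H_t-H_0\le R_0^2(z_t-z_0)\le R_0^2\bar t$. Since $M\ge z^2$, we have $zR\le1$ and $z^2R\le2$. Thus
$$H_0-H_t\le2z_0R_0(R_0-R_t)\le R_0^2z_tR_t\delta\le R_0^2\min(1,4t).$$
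Also $H_t-\psi(t)=H_t\min(1,z_tt)\le\bar tR_0^2z_t\max(1,z_t)$, and $z_t\le1+z_0$.

(c) We have $\psi(t)\le R_0^2\big(t+z_0(1-z_0t)_+\big)$. For $t\le\frac12$, use $(1-z_0t)_+\le1-t\min(z_0,2)$. For $t\ge\frac12$, use $z_t(1-z_tt)_+\le1/(4t)$ in (4). ∎

### A.2 Averages over Coalitions

Let $S_q$ contain each user independently with probability $q$, and write
$$\langle f\rangle_{\mathbf y}=\int_0^1\mathbb Ef(\mathbf y_{S_q})\,dq.$$
The integrand may also contain a factor $q$. Define
$$a(\mathbf y)=\langle R^2\rangle_{\mathbf y},\qquad A(\mathbf y)=\langle H\rangle_{\mathbf y},\qquad F_{\mathbf y}(t)=\langle U_t-U_0\rangle_{\mathbf y}.$$
The beta integral gives Owen's formula $\phi_i(\mathbf x)=F_{\mathbf x_{-i}}(x_i)$. Thus $\alpha F_{\mathbf y}$ is the payment curve facing a newcomer, and $F'_{\mathbf y}(0)=A(\mathbf y)$.

**Lemma 3.** *For every profile $\mathbf y$,*
$$\frac1{3(1+m(\mathbf y))}\le a(\mathbf y)\le\frac{17}{1+m(\mathbf y)},\qquad\langle R^2z^2\rangle_{\mathbf y}\le\frac94a(\mathbf y).$$

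*Proof.* By (2), $(1+m)^{-2}\le R\le2/(1+m)$ at every profile. The variable $m(\mathbf y_{S_q})$ is a sum of independent $[0,1]$ variables with mean $s=qm(\mathbf y)$. Jensen's inequality gives $\mathbb ER^2\ge(1+s)^{-4}$, and integration gives the lower bound on $a$. The Chernoff bound at $s/2$ gives
$$\mathbb ER^j\le\Big(\frac4{2+s}\Big)^j+e^{-s/8},\qquad j=1,2.\tag{5}$$
Hence $m(\mathbf y)a(\mathbf y)\le16$. Adding $a\le1$ gives the upper bound.

For the last claim, fix a coalition $S$ with its quantities $M,z,\theta$, and put $v_i=\theta_iy_i$. Using the same $\theta$ in (1) after deleting user $i$ gives
$$M-M_{-i}\ge2zv_i-v_i^2+(1-\theta_i)^2.$$
Here $\sum v_i=z$ and $zv_i\le1/4$, so $\sum v_i^2\le1/4$. Also $\sum(1-\theta_i)^2=M-z^2$. Consequently
$$\sum_{i\in S}(R_{-i}-R)\ge\frac{R^2}2\sum_{i\in S}(M-M_{-i})\ge\frac{R^2}2\Big(M+z^2-\frac14\Big)=R+\frac{R^2}2\Big(z^2-\frac94\Big).$$
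Let $r(q)=\mathbb ER(\mathbf y_{S_q})$. Differentiating this polynomial (the Margulis–Russo formula) gives $-qr'(q)=\mathbb E\sum_{i\in S_q}(R_{-i}-R)$. Therefore
$$(qr(q))'\le\tfrac12\mathbb E\big[R^2(\tfrac94-z^2)\big].$$
The left side integrates over $[0,1]$ to $R(\mathbf y)\ge0$, which proves the claim. ∎

By Cauchy–Schwarz, $A\le\frac32a$ and $\langle R^2(1+z)^2\rangle\le\frac{25}4a$. Averaging Lemma 2(b) now yields the two estimates behind both main theorems:
$$|F'_{\mathbf y}(t)-A(\mathbf y)|\le11\,\bar t\,a(\mathbf y),\tag{6}$$
$$|A(\mathbf x)-A(\mathbf x_{-i})|\le4\bar x_i\langle qR^2\rangle_{\mathbf x_{-i}}\le4\bar x_i\,a(\mathbf x_{-i}).\tag{7}$$
The factor $q$ in (7) is the probability that user $i$ is sampled.

### A.3 Proof of Theorem 1

First, any random profile with $\mathbb ER\le1/(4k)$ satisfies
$$\mathbb E\sum_ic_ix_i\ge\tfrac12c_k\sqrt k,\qquad\mathbb En(\mathbf x)\ge2k.\tag{8}$$
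Indeed, with probability at least $\frac12$ we have $R\le1/(2k)$, and so $M\ge2k$. Taking $\theta_i=\mathbf 1\{i>k\}$ in (1) then gives $\sum_{i>k}x_i\ge\sqrt k$. For the second claim, (2) and Jensen's inequality give $\mathbb En\ge\mathbb EM\ge8k-2$.

At an NE, expected payments cover expected costs, because level $0$ has payoff $0$. Hence $c_k\sqrt k\le2\alpha$. It remains to show $D_k\le255\alpha$.

With expectations over the independent equilibrium strategies, set
$$p=\alpha\mathbb EA(\mathbf x),\quad p_i=\alpha\mathbb EA(\mathbf x_{-i}),\quad e_i=\alpha\,\mathbb E\bar x_i\;\mathbb Ea(\mathbf x_{-i}),\quad\pi_i=\Pr(x_i>0).$$
Since $1+m(\mathbf x_{-i})\ge m(\mathbf x)$, Lemma 3 gives $\sum_i\bar x_ia(\mathbf x_{-i})\le17$ pointwise. Thus $\sum_ie_i\le17\alpha$. By (7), $|p-p_i|\le4e_i$.

Almost every level $t$ played by user $i$ is a best response. Raising it slightly does not help, so $\alpha\mathbb EF'_{\mathbf x_{-i}}(t)\le c_i$. Differentiation under the expectation is valid because $0\le\psi\le1$. Applying (6) and averaging over $t$ gives $p_i-c_i\le11e_i$.

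If $t>0$, moving to $0$ does not help either. So
$$c_i\le\alpha\mathbb EF_{\mathbf x_{-i}}(t)/t\le p_i+11\alpha\bar t\,\mathbb Ea(\mathbf x_{-i}),$$
and averaging gives $\pi_i(c_i-p_i)\le11e_i$. Altogether,
$$p-c_i\le15e_i,\qquad\pi_i(c_i-p)_+\le15e_i.$$
By (8), $\sum_{i>k}\pi_i\ge k$. Therefore
$$D_k=\sum_{i\le k}(p-c_i)+k(c_k-p)\le\sum_{i\le k}(p-c_i)+\sum_{i>k}\pi_i(c_i-p)_+\le15\sum_ie_i\le255\alpha.$$

We used only upward deviations and deviations to $0$. At a pure NE with a nondecreasing payout fraction, these pay at least what they would with the fraction frozen at its equilibrium value. The same proof therefore applies. ∎

### A.4 Proof of Theorem 2

**Existence.** Let $P(\mathbf x)=\int_0^1\mathbb EU(\mathbf x_{S_q})\,dq/q$. Since $U(\mathbf 0)=0$, this is a finite linear combination of the continuous functions $U(\mathbf x_S)$. It satisfies $P(\mathbf x)-P(\mathbf x_{-i})=\phi_i(\mathbf x)$. Levels above $1/c_i$ give user $i$ a negative payoff. Hence a maximizer of $\alpha P-\sum c_ix_i$ over $\prod_i[0,1/c_i]$ is a pure NE. This argument also works when users are restricted to closed sets of levels containing $0$.

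**Part (a).** Let $\alpha>0$, and suppose the level $\tau\in(0,1]$ is available to everyone. At any NE, one of the first $k$ users has expected payoff at most $\alpha/k$. By Lemmas 2(a) and 3, moving to $\tau$ gives her at least $\frac{\alpha\tau^2}{18}\mathbb E\frac1{1+m(\mathbf x)}-c_k\tau$. Thus
$$\mathbb E\frac1{1+m(\mathbf x)}\le18\Big(\frac1{k\tau^2}+\frac{c_k}{\alpha\tau}\Big).\tag{9}$$
Take $\tau=1$ and $\alpha=kc_k$, and use $R\le2/(1+m)$.

**Part (b).** We first show that the average price per unit lies strictly below the initial price when most of $m(\mathbf x)$ comes from small levels.

**Lemma 4.** *There is a universal $\eta\in(0,1)$ with the following property. Suppose $m(\mathbf x)\ge1/\eta$ and $\sum_i\bar x_i^2\le\eta m(\mathbf x)$. Then, for $\mathbf y=\mathbf x$ and for each $\mathbf y=\mathbf x_{-i}$,*
$$1\le m(\mathbf x)a(\mathbf y)\le2,\qquad\langle qR^2\rangle_{\mathbf y}\le\frac{a(\mathbf y)}{320},\qquad A(\mathbf y)\ge\frac{a(\mathbf y)}2,$$
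$$F_{\mathbf y}(t)\le t\big(A(\mathbf y)-\bar t\,a(\mathbf y)/40\big)\quad\text{for all }t\ge0.$$

*Proof.* Put $B(\mathbf y)=\langle R^2z\min(z,2)\rangle_{\mathbf y}$. Take any sequence of pairs $(\mathbf x,\mathbf y)$ as above with $\eta\to0$, and write $m=m(\mathbf y)$. Then $m\to\infty$, $m/m(\mathbf x)\to1$ and $\sum\bar y_i^2/m\to0$.

Fix $s>0$ and sample $S=S_{s/m}$. Then $\mathbb E\sum_S\bar y_i^2\to0$, so with probability tending to one all sampled levels are below $1$. The sum $\sum_S\bar y_i$ has mean $s$ and vanishing variance. Hence $\sum_Sy_i\to s$ and $\sum_Sy_i^2\to0$ in probability. The first-order condition in Lemma 1 gives
$$\frac{\sum_Sy_i}{1+\sum_Sy_i^2}\le z\le\sum_Sy_i.$$
So $z\to s$ and, by (2), $R\to h(s):=(1+s^2/2)^{-1}$ in probability.

The functions $R^2$ and $R^2z\min(z,2)$ are bounded, so their expectations converge too. Substitute $q=s/m$ in the averages. Dominated convergence, using (5), gives
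$$ma(\mathbf y)\to\int_0^\infty h^2\,ds=\frac{\pi\sqrt2}4=1.110\ldots,\qquad m\langle qR^2\rangle_{\mathbf y}\to0.$$
Fatou's lemma and $h'=-sh^2$ give
$$\liminf mB(\mathbf y)\ge\int_0^\infty h^2s\min(s,2)\,ds=\int_0^2h\,ds=\sqrt2\arctan\sqrt2>1.35.$$
The sequence was arbitrary. So for a small enough universal $\eta$, the first two claims hold and $B\ge1.1a$.

Then $A\ge B/2\ge0.55a$. Lemma 2(c) gives $F'(t)\le A+t(a-B)\le A-ta/10$ for $t\le\frac12$. It gives $F'(t)\le a/2\le A-a/20$ for $t\ge\frac12$. In both cases $F'(t)\le A-\bar ta/20$. Integrate, using $\int_0^t\bar s\,ds\ge t\bar t/2$. ∎

Now set
$$\tau=\frac\eta2,\quad\sigma=\frac\tau{10^4},\quad K_0=\frac{72}{\sigma\tau^3},\quad K=\frac{K_0}\sigma,\quad T=\sqrt k+\frac{D_k}{c_k}.$$
If $k\le KT$, then $kc_k\le K(c_k\sqrt k+D_k)$ and part (a) suffices. Otherwise choose $\alpha=K_0c_kT$, so that $\alpha/c_k\le\sigma k$.

Temporarily restrict each user with $c_i>(1-\sigma)c_k$ to levels in $[0,\tau]$. At most $D_k/(\sigma c_k)\le T/\sigma$ users remain unrestricted. Let $\mathbf x$ be a pure NE of this game, and write $m=m(\mathbf x)$.

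*Step 1: Lemma 4 applies.* By (9) and $k\ge K_0T$, we have $1/(1+m)\le36/(K_0T\tau^2)=\sigma\tau/(2T)$. Hence $m\ge T/(\sigma\tau)\ge1/\eta$, and
$$\sum_i\bar x_i^2\le\tau m+T/\sigma\le\eta m.$$
Put $\lambda=\alpha/m$, $\lambda_i=\alpha a(\mathbf x_{-i})$, $p=\alpha A(\mathbf x)$ and $p_i=\alpha A(\mathbf x_{-i})$. Lemma 4, (7) and $A\le\frac32a$ give
$$\lambda\le\lambda_i\le2\lambda,\qquad\lambda/2\le p\le3\lambda,\qquad|p-p_i|\le\lambda_i\bar x_i/80.$$

Suppose a positive level $t\ge x_i$ gives user $i$ a nonnegative payoff against $\mathbf x_{-i}$. Then $c_i\le p_i-\lambda_i\bar t/40\le p-\lambda_i\bar t/80$, so
$$\bar t\le80(p-c_i)/\lambda.\tag{10}$$
If user $i$ is allowed to raise her level slightly, (6) gives $c_i\ge p_i-11\lambda_i\bar x_i$, so
$$p-c_i\le24\lambda\bar x_i.\tag{11}$$

*Step 2: the restrictions can be removed.* Apply (10) with $t=x_i$ to each participant and sum. This gives
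$$\sum_i(p-c_i)_+\ge\alpha/80.\tag{12}$$
Since $D_k<\alpha/160$, it follows that $p>c_k$. Hence $m=\alpha/\lambda\le3\alpha/c_k\le3\sigma k$. Some user $j\le k$ therefore has $x_j\le3\sigma<\tau$, and (11) gives
$$p-c_k\le p-c_j\le72\sigma\lambda.\tag{13}$$
For a restricted user, $p-c_i\le72\sigma\lambda+\sigma c_k\le75\sigma\lambda$. If some $t>\tau$ gave her a nonnegative payoff, (10) would imply $\tau\le6000\sigma$, which is false. So $\mathbf x$ is an NE of the original game, and (11) holds for all users.

*Step 3: the equilibrium is accurate.* Define
$$y_i=\frac{\min\{p-c_k,\ (p-c_i)_+\}}{24\lambda},\qquad Y=\sum_iy_i.$$
By (11), $y_i\le x_i$. The first $k$ coordinates of $\mathbf y$ are equal and maximal, so $\sum y_i^2\le Y^2/k$. From (13) and $\lambda\le2p$ we get $\lambda\le3c_k$. Then (12) gives
$$Y=\frac{\sum_i(p-c_i)_+-D_k}{24\lambda}\ge\frac\alpha{3840\lambda}\ge\frac{K_0T}{11520}\ge\sqrt k.$$
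By (2), $M(\mathbf x)\ge M(\mathbf y)\ge Y^2/(1+Y^2/k)\ge k/2$. Thus $R(\mathbf x)\le4/k$. ∎

### A.5 Proof of Theorem 3

**Upper bounds.** All three losses are at most $1$. Giving the first $k$ users level $1/\sqrt k$ costs at most $c_k\sqrt k$ and has $R\le4/k$, by (2). Giving them level $1$ costs at most $kc_k$ and has $R_{\rm loc}\le4/k$. The fair bound follows from Theorem 2(b), and is trivial when its hypothesis fails.

**Central and fair lower bounds.** It suffices to consider an outcome with loss $L\le1/4$. Put $k=\lfloor1/(4L)\rfloor$. Then $1/k\le8L$, and $k\le N$ because $R\ge2/(N+2)$. Apply (8) in the central case. In the fair case apply Theorem 1, noting that $L=1-(1-\alpha)\mathbb EU\ge\alpha$.

**Local lower bound.** By (3), it suffices to show that every profile satisfies
$$\ell:=\frac1{1+m(\mathbf x)}+\sum_ic_ix_i\ge\frac16\min\Big\{1,\ \min_k(1/k+kc_k)\Big\}.\tag{14}$$
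Assume $\ell\le1/6$, and put $k=\lfloor m(\mathbf x)/2\rfloor\ge1/(2\ell)-3/2\ge1/(4\ell)$. Then $\sum_{i>k}\bar x_i\ge k$, so $kc_k\le\ell$. Thus $1/k+kc_k\le5\ell$.

**Comparisons.** Equilibrium payments cover expected costs, so $L_{\rm cen}\le L_{\rm fair}$. The bound $c_k\sqrt k+D_k\le2kc_k$ gives $L_{\rm fair}\lesssim L_{\rm loc}$.

If $1/k+c_k\sqrt k=L\le1$, then $k\ge1/L$ and $c_k\le L^{3/2}$. So $j=\lceil L^{-3/4}\rceil\le k$ satisfies $1/j+jc_j\le3L^{3/4}$, which gives $L_{\rm loc}\lesssim L_{\rm cen}^{3/4}$. The last comparison follows from $L_{\rm cen}\ge2/(N+2)$. ∎

### A.6 Proofs for Section 4

As before, a subscript $t$ denotes the addition of one user at level $t$.

**Lemma 5.** *We have $R_t^*\ge e^{-\sqrt{12}\,t}R_0^*$ and $R_0^*-R_1^*\ge(R_0^*)^2/5$. Also, for every profile $\mathbf y$ of at most $N$ users,*
$$\frac1{1+m(\mathbf y)}\lesssim\langle(R^*)^2\rangle_{\mathbf y}\le\langle R^*\rangle_{\mathbf y}\lesssim\frac{\log(2N)}{1+m(\mathbf y)}.$$

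*Proof.* Replace the new user's datum by a constant. By DP, this multiplies the risk of an estimator by at most $e^{\sqrt{12}\,t}$, which proves the first claim.

For the second, let $\hat\mu$ be a private estimator for the original users, with unnormalized risk $r$. Let $X$ be the new datum and $Z$ independent Laplace noise of scale $1/\sqrt{12}$. Put $V=X+Z-\hat\mu$. Then $\mathbb E[V(\mu-\hat\mu)]=r$ and $\mathbb EV^2=r+\frac13$. The estimator $\hat\mu+rV/(r+\frac13)$ respects all the levels and has risk $r-r^2/(r+\frac13)$. Letting $12r\to R_0^*\le1$ proves the claim.

By the first claim, $R^*\ge e^{-\sqrt{12}}$ at every profile with $m<1$. For $q\le1/(2+2m(\mathbf y))$, Markov's inequality shows that $\mathbf y_{S_q}$ is such a profile with probability at least $\frac12$. This gives the lower bound on the averages. For the upper bound, use $R^*\le R\le1$ and integrate (5) with $j=1$. ∎

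**Proof of Theorem 4.** Even without privacy, the normalized Bayes risk from $n$ observations is $2/(n+2)$. So some user $j\ge k$ participates with positive probability. Put $w=\mathbb E[1/(1+m(\mathbf x))]$.

By Lemma 5, her marginal contribution at level $t$ is at most $\sqrt{12}\,tR_0^*$. She has a positive best response, and its payoff is nonnegative. Since $1+m(\mathbf x)\le2(1+m(\mathbf x_{-j}))$, we get
$$c_k\le c_j\le\sqrt{12}\,\alpha\,\mathbb E\langle R^*\rangle_{\mathbf x_{-j}}\lesssim\alpha w\log(2N).$$
Again by Lemma 5, any user who moves to level $1$ receives an expected payment $\gtrsim\alpha w\gtrsim c_k/\log(2N)$. She can also move to $0$. So user $i$ has equilibrium payoff at least $\big(c_k/(K'\log(2N))-c_i\big)_+$. These payoffs sum to at most $\alpha$. ∎

**Proof of Theorem 5.** By the beta integral, the platform's Shapley value is $\langle1-\widetilde R\rangle_{\mathbf x}$. Its loss is therefore
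$$L=\mathbb E\langle\widetilde R\rangle_{\mathbf x}\ge\mathbb E\langle R^*\rangle_{\mathbf x}\gtrsim\mathbb E\frac1{1+m(\mathbf x)}.$$
The loss is also at least the expected total payment. At an NE this is at least $\mathbb E\sum c_ix_i$. Add the two bounds and apply (14) and Theorem 3. ∎

**Proof of Proposition 6.** Put $\alpha=5c_k\sqrt k$. Let $u_j$ be the utility when $j$ users choose $1/\sqrt k$ and the rest choose $0$. For $j\ge k$, (2) gives $M\ge k/2$, so $u_j\ge1/5$ and $1-u_j\le4/k$.

(a) With $j$ participants, each receives $\alpha u_j/j$. Take the largest $j\le N$ such that $\alpha u_j/j\ge c_j/\sqrt k$. The index $k$ qualifies, so $j\ge k$. If the first $j$ users participate, none gains by leaving. By maximality of $j$, no other user gains by joining.

(b) Pay out the fraction $\alpha$ when $U=u_k$, and nothing otherwise. Let the first $k$ users choose $1/\sqrt k$ and the rest choose $0$. All payoffs are nonnegative. Here $z=\sqrt k/2$, so (4) shows that every partial derivative of $U$ is positive. Since $U$ is monotone, any unilateral deviation changes $U$ and earns no payment. ∎
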